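# A sharp error bound for randomized Tucker with single-mode sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case accuracy of RTSMS, the randomized Tucker algorithm of Hashemi and Nakatsukasa, when each factor matrix is orthonormalized as soon as it is computed. For tensors of order $d$, the worst ratio of the mean squared error to the optimal squared error has exact order $1+\theta+\dots+\theta^{d-1}$, where $\theta$ is an explicit function of the target rank and the sketch sizes. Moderate oversampling therefore makes the ratio bounded in $d$, whereas the original bound is exponential for all sketch sizes. Without the orthonormalization, the original bound is false for every $d\ge3$.

## 1. Introduction

A Tucker approximation replaces a tensor $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ by
$$\hat{\mathcal A}=\mathcal C\times_1F_1\times_2\cdots\times_dF_d,$$
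with a small core $\mathcal C$ and tall factor matrices $F_i$. Its error is usually compared with that of $\mathcal A_{\rm opt}$, a best approximation of multilinear rank at most $(r_1,\dots,r_d)$ in the Frobenius norm. The classical algorithms are HOSVD [4] and its sequentially truncated form STHOSVD [16]. Many randomized versions are now available [1, 2, 8, 12, 14].

RTSMS [11] stands out because its main operation is the product of one mode with a small Gaussian matrix, of size $k_i\times n_i$. The factor $F_i$ is then recovered from a least-squares (LS) problem compressed to $s_i$ equations. The error bound stated in [11, Thm. 4.1] has a constant of at least $2^d$. Its authors expected this to be pessimistic, because the errors of different steps should be roughly orthogonal.

In this paper we settle the dependence on $d$. For simplicity, suppose that all modes use the same $r,k,s$, and put
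$$\rho=\frac r{k-r-1},\qquad \alpha=\frac k{s-k-1},\qquad \mu=(1+\rho)(1+\alpha),\qquad \theta=\rho+\alpha+\frac{\rho\alpha}k. \tag{1.1}$$
We add one thin QR factorization to each step of RTSMS and prove that
$$\frac{rk}{s^2}\sum_{j=0}^{d-1}\theta^j\ \le\ \sup_{\mathcal A}\frac{\mathbb E\|\mathcal A-\hat{\mathcal A}\|_F^2}{\|\mathcal A-\mathcal A_{\rm opt}\|_F^2}\ \le\ 8\mu\sum_{j=0}^{d-1}\theta^j \tag{1.2}$$
(Theorems 4.1 and 5.1). The worst case is thus bounded in $d$ if $\theta<1$, linear if $\theta=1$, and exponential if $\theta>1$. For instance, $k=3r+1$ and $s=5k+3$ give a ratio of at most $60$ for all ranks, dimensions and orders. We obtain a similar upper bound when the LS problems are solved by sampling fibers, a case not covered by [11, Thm. 4.1].

Some change to the algorithm is unavoidable. Without the QR step, the error can exceed the optimal one by a factor of order $k^{(d-2)/2}$ with constant probability (Theorem 5.2). This contradicts the original bound.

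Section 2 collects preliminaries and Section 3 reviews existing bounds. Section 4 presents the modified algorithm and its analysis, and Section 5 gives the worst-case examples. Throughout, the ranks are fixed in advance and arithmetic is exact.

## 2. Preliminaries

**Notation.** Unmarked norms are Frobenius or Euclidean norms, $\dagger$ is the pseudoinverse, and $\preceq$ is the semidefinite order. A Gaussian matrix has independent $N(0,1)$ entries. Statements about ranks of random matrices hold almost surely.

### 2.1. Unfoldings and pseudoinverses

The mode-$i$ unfolding $A_{(i)}$ has the mode-$i$ fibers of $\mathcal A$ as its columns. The tensor $\mathcal A\times_iL$ has unfolding $LA_{(i)}$. Products in different modes commute.

If $L$ has full column rank and $B$ has full row rank, then $(LB)^\dagger=B^\dagger L^\dagger$. Moreover, $B^\dagger$ is the right inverse of $B$ of least norm.

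### 2.2. Gaussian matrices

Let $G$ be a $p\times q$ Gaussian matrix. We use the following standard facts; see [10, §10 and App. A] and [3, Thm. II.13] for the first three.

- **(G1)** For fixed $K,L$, we have $\mathbb E\|KGL\|^2=\|K\|^2\|L\|^2$. If $K_1K_2^T=0$, then $K_1G$ and $K_2G$ are independent.
- **(G2)** If $q\ge p+2$, then $\mathbb E(GG^T)^{-1}=I/(q-p-1)$, so $\mathbb E\|G^\dagger\|^2=p/(q-p-1)$.
- **(G3)** If $q\ge p$, then $\mathbb E\sigma_{\min}(G)\ge\sqrt q-\sqrt p$ and $\mathbb P\{\sigma_{\min}(G)\le\sqrt q-\sqrt p-u\}\le e^{-u^2/2}$ for $u>0$.
- **(G4)** A Gaussian vector $g$ with any mean and covariance satisfies $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$. By the Paley–Zygmund inequality, $\mathbb P\{\|g\|^2\ge\frac12\mathbb E\|g\|^2\}\ge\frac1{12}$.

## 3. Existing error bounds for randomized Tucker decomposition

### 3.1. RTSMS

We process the modes in the order $1,\dots,d$, and assume $r_i\ge1$, $r_i+2\le k_i\le n_i$ and $s_i\ge k_i+2$. Our $k_i$ is called $\hat r_i$ in [11].

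> **Algorithm 1** (fixed-rank RTSMS with Gaussian sketches [11]). Set $\mathcal B=\mathcal A$. For $i=1,\dots,d$:
>
> 1. Let $M=B_{(i)}\in\mathbb R^{n_i\times z_i}$. Draw a Gaussian $\Omega_i\in\mathbb R^{k_i\times n_i}$ and form $\Omega_iM$.
> 2. Solve $\min_F\|F\Omega_iM-M\|$ approximately: draw a Gaussian $S_i\in\mathbb R^{s_i\times z_i}$, and set $Y_i=MS_i^T$ and $F_i=Y_i(\Omega_iY_i)^\dagger$.
> 3. Replace $\mathcal B$ by $\mathcal B\times_i\Omega_i$.
>
> Return $\hat{\mathcal A}=\mathcal B\times_1F_1\cdots\times_dF_d$.

Theorem 4.1 of [11] asserts that, for integers $1<\ell_i\le k_i-r_i$,
$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|\le\sum_{j=1}^d\sqrt{c_1\cdots c_j}\;\|\mathcal A-\mathcal A_{\rm opt}\|,\qquad c_i=\Big(1+\frac{s_i}{s_i-k_i-1}\Big)\Big(1+\frac{k_i}{k_i-\ell_i-1}\Big). \tag{3.1}$$
We quote the arXiv version here and make no claim about the wording of the journal version. The matrix estimate behind (3.1) applies when $r_i\le\ell_i\le k_i-2$, so we use that range for comparisons. Our counterexample applies to either range.

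The argument for (3.1) measures the error of step $j$ in the sketched tensor $\mathcal B$. However, that error reaches the output only after multiplication by $F_1,\dots,F_{j-1}$, and these matrices can be ill-conditioned.

### 3.2. Related algorithms

One step of Algorithm 1 is a generalized Nyström approximation. Its mean squared error is at most $\mu$ times the optimal squared error [15]. Epperly and Webber [9] showed that this constant is sharp when the dimensions are unrestricted.

For randomized STHOSVD, Minster, Saibaba and Kilmer [12] bound the squared error ratio by $d(1+\rho)$. That method sketches the long side of each unfolding and uses orthogonal projections, so its step errors are exactly orthogonal [16]. The methods of Sun et al. [14] and Dong et al. [8] also build their factors from a sketch of the long side. For the oblique projections of multilinear Nyström, the bounds of Bucci and Robol [2, Thm. 5.5] and of Bucci and Hashemi [1, Thm. 1] contain a product over the modes, as (3.1) does.

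## 4. RTSMS with orthonormal factors

In [11] the factors may be orthonormalized after the loop, which leaves $\hat{\mathcal A}$ unchanged. We move this operation inside the loop.

> **Algorithm 2.** Run Algorithm 1 with step 3 replaced by:
>
> 3′. Compute a thin QR factorization $F_i=U_iT_i$, and replace $\mathcal B$ by $(\mathcal B\times_i\Omega_i)\times_iT_i$.
>
> Return $\hat{\mathcal A}=\mathcal B\times_1U_1\cdots\times_dU_d$.

The extra work is $O(k_i^2(n_i+z_i))$, against $O(k_in_iz_i)$ for forming $\Omega_iM$. The same output results from Algorithm 1 if $S_j$ is replaced by $S_j(I\otimes T_{j-1}\otimes\cdots\otimes T_1)$. In this sense, only the covariance of the LS sketch has changed.

Let $\rho_i,\alpha_i,\mu_i,\theta_i$ be the quantities (1.1) for mode $i$.

**Theorem 4.1.** *Define $\kappa_{d+1}=0$ and $\kappa_j=\max\{\kappa_{j+1},\ \mu_j+\theta_j\kappa_{j+1}\}$. For every tensor $\mathcal A$, the output of Algorithm 2 satisfies*
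$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|^2\le\min\{d,8\}\,\kappa_1\,\|\mathcal A-\mathcal A_{\rm opt}\|^2. \tag{4.1}$$
*If $\mu_i\le\mu$ and $\theta_i\le\theta$ for all $i$, then $\kappa_1\le\mu(1+\theta+\dots+\theta^{d-1})$.*

The constant in (4.1) never exceeds the square of the constant in (3.1). Indeed, $c_i\ge(2+\alpha_i)(2+\rho_i)\ge\max\{\mu_i,2,2\theta_i\}$ and $d\,2^{1-j}\le d-j+1$, so
$$d\kappa_1\le d\sum_j\mu_j\prod_{i<j}\max\{1,\theta_i\}\le\sum_j(d-j+1)\,c_1\cdots c_j\le\Big(\sum_j\sqrt{c_1\cdots c_j}\Big)^2 .$$

The proof of Theorem 4.1 has two parts. We first bound how much of the unwanted part of the tensor one step passes on to the next. We then show that the step errors add up almost as if they were orthogonal.

### 4.1. Analysis of one step

Fix a matrix $M$ and drop the mode index. Let $\Pi$ be the orthogonal projector onto the row space of $X=\Omega M$, and write
$$R=M(I-\Pi),\qquad \hat M=FX=M-R+Z .$$
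Thus $R$ is the exact LS residual and $Z$ is the error of the LS solver. Since $Z=Z\Pi$, the matrices $R$ and $Z$ are orthogonal in the Frobenius inner product.

The first lemma is the usual analysis of Gaussian sketch-and-solve [9, 15], in matrix form.

**Lemma 4.2.** *We have $\mathbb E[Z\mid\Omega]=0$ and $\mathbb E[Z^TZ\mid\Omega]=\|R\|^2\,\Pi/(s-k-1)$. In particular, $\mathbb E[\|Z\|^2\mid\Omega]=\alpha\|R\|^2$.*

*Proof.* Write $X=LQ^T$, where $L$ has full column rank and $Q$ has orthonormal columns, and put $G=Q^TS^T$. Then $\hat M=MS^TG^\dagger Q^T$, so $Z=RS^TG^\dagger Q^T$.

If $\operatorname{rank}X<k$, then $\operatorname{rank}X=\operatorname{rank}M$ and $R=Z=0$. Otherwise $G$ is a $k\times s$ Gaussian matrix. It is independent of $RS^T$ because $RQ=0$. Given $\Omega$ and $G$, the matrix $Z$ therefore has mean zero, and $Z^TZ$ has mean $\|R\|^2Q(GG^T)^{-1}Q^T$. Now apply (G2). $\square$

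Next we derive an exact identity for the residual. Put
$$H=\mathbb E\,M^TR,\qquad J=\mathbb E\,R^TR,\qquad \gamma=\mathbb E\|R\|^2=\operatorname{tr}H=\operatorname{tr}J .$$
Dereziński et al. [5] give an approximate formula for $\mathbb E\Pi$ when $M$ has large stable rank. The identity below needs no assumption on $M$. Its proof uses integration by parts in a resolvent, a standard device of random matrix theory [13].

**Lemma 4.3.** *We have*
$$\mathbb E\big[\|R\|^2\,\Pi\big]=(k-1)H+J. \tag{4.2}$$
*Moreover, $0\preceq H\preceq M^TM$ and $H\preceq\frac{\gamma}{k-1}I$. The matrix $D=(\mathbb ER)M^\dagger$ is symmetric and satisfies $0\preceq D\preceq I$ and $\mathbb ER=DM$.*

*Proof.* After multiplying $M$ on the right by an orthogonal matrix, we may assume that $C=M^TM$ is diagonal. The entries $X_{ic}$ are then independent centered Gaussians with variances $C_{cc}$.

For $\varepsilon>0$, let $W=\varepsilon(X^TX+\varepsilon I)^{-1}$, so that $X^TXW=\varepsilon(I-W)$. If $x_i^T$ is row $i$ of $X$, then
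$$\frac{\partial W}{\partial X_{ic}}=-\varepsilon^{-1}W(e_cx_i^T+x_ie_c^T)W,$$
and hence
$$\sum_iX_{ia}\frac{\partial W_{cb}}{\partial X_{ic}}=-W_{cc}(I-W)_{ab}-(I-W)_{ac}W_{cb}.$$
Apply the rule $\mathbb E[X_{ic}f]=C_{cc}\,\mathbb E[\partial f/\partial X_{ic}]$ to $f=X_{ia}W_{cb}$, and sum over $i$ and $c$. This gives
$$\varepsilon\,\mathbb E(I-W)=k\,\mathbb E[CW]-\mathbb E[\operatorname{tr}(CW)(I-W)]-\mathbb E[(I-W)CW].$$
As $\varepsilon\to0$, the matrix $W$ converges boundedly to $I-\Pi$. Since $C(I-\Pi)=M^TR$ and $\Pi C(I-\Pi)=M^TR-R^TR$, we obtain (4.2).

The law of $X$ is invariant under a sign change of any column, so $\mathbb E\Pi$ is diagonal, with entries in $[0,1]$. Thus $H=C(I-\mathbb E\Pi)$ lies between $0$ and $C$. By (4.2) and $J\succeq0$, we also have $(k-1)H\preceq\gamma I$.

Finally, the nonzero columns $m_c$ of $M$ are orthogonal, and $D=\sum_c(1-\mathbb E\Pi_{cc})\,m_cm_c^T/\|m_c\|^2$. This gives the claims about $D$. $\square$

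The next proposition controls both the error of a step and its effect on later steps by a single number $t$.

**Proposition 4.4.** *Let $V$ be a fixed orthogonal projector of rank at most $r$. Put $V_\perp=I-V$ and $t=\operatorname{tr}(V_\perp H)$. Then $0\le t\le\|MV_\perp\|^2$, and*
$$\mathbb E\|M-\hat M\|^2\le\mu t,\qquad \mathbb E\|\hat MV_\perp\|^2\le\|MV_\perp\|^2+(\theta-1)t .$$

*Proof.* The bounds on $t$ follow from $0\preceq H\preceq M^TM$. By Lemma 4.3,
$$\gamma=t+\operatorname{tr}(VH)\le t+\frac{r\gamma}{k-1},$$
so $\gamma\le(1+\rho)t$. Hence $\mathbb E\|M-\hat M\|^2=(1+\alpha)\gamma\le\mu t$.

Since $Z$ has conditional mean zero,
$$\mathbb E\|\hat MV_\perp\|^2=\|MV_\perp\|^2-2t+\operatorname{tr}(V_\perp J)+\mathbb E\|ZV_\perp\|^2 .$$
Here $\operatorname{tr}(V_\perp J)\le\gamma\le(1+\rho)t$. Lemma 4.2 and (4.2) give
$$\mathbb E\|ZV_\perp\|^2=\frac{(k-1)t+\operatorname{tr}(V_\perp J)}{s-k-1}\le\frac{k+\rho}{s-k-1}\,t=(\theta-\rho)t. \tag{4.3}$$
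Adding the terms proves the last inequality. $\square$

### 4.2. Approximate orthogonality of the step errors

By Lemmas 4.2 and 4.3, each step acts *on average* as a positive semidefinite contraction in its own mode. Such contractions commute, even though each one depends on the earlier sketches. This is enough to replace orthogonality.

**Lemma 4.5.** *Let $\mathcal A_0=\mathcal A,\mathcal A_1,\dots,\mathcal A_d$ be square-integrable random tensors adapted to a filtration $(\mathscr F_j)$, and put $\delta_j=\mathbb E\|\mathcal A_j-\mathcal A_{j-1}\|^2$. Suppose that there are $\mathscr F_{j-1}$-measurable symmetric matrices $0\preceq D_j\preceq I$ with*
$$\mathbb E[\mathcal A_j\mid\mathscr F_{j-1}]=\mathcal A_{j-1}\times_j(I-D_j),\qquad \mathbb E\langle\mathcal A_{j-1},\mathcal A_{j-1}\times_jD_j\rangle\le\delta_j .$$
*Then $\mathbb E\|\mathcal A-\mathcal A_d\|^2\le\min\{d,8\}\sum_j\delta_j$.*

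*Proof.* The factor $d$ follows from the Cauchy–Schwarz inequality. For the factor $8$, put $\delta=\sum_j\delta_j$. Let $K_j$ be the operator $\mathcal X\mapsto\mathcal X\times_j(I-D_j)$, and define the seminorm
$$|\mathcal X|_j^2=\langle\mathcal X,(I-K_j^2)\mathcal X\rangle=\|\mathcal X\|^2-\|K_j\mathcal X\|^2 .$$
Since $I-K_j^2\preceq2(I-K_j)$, we have $\sum_j\mathbb E|\mathcal A_{j-1}|_j^2\le2\delta$.

Split $\mathcal A_j=\mathcal T_j+\mathcal Y_j$, where $\mathcal T_j=K_j\cdots K_1\mathcal A$. Then $\mathcal Y_0=0$ and $\mathcal Y_j=K_j\mathcal Y_{j-1}+\Xi_j$, where $\Xi_j=\mathcal A_j-\mathbb E[\mathcal A_j\mid\mathscr F_{j-1}]$. The tensor $\Xi_j$ has conditional mean zero, and $\mathbb E\|\Xi_j\|^2\le\delta_j$. Therefore
$$\mathbb E\|\mathcal Y_j\|^2\le\mathbb E\|\mathcal Y_{j-1}\|^2-\mathbb E|\mathcal Y_{j-1}|_j^2+\delta_j .$$
Put $y^2=\mathbb E\|\mathcal Y_d\|^2$ and $b^2=\sum_j\mathbb E|\mathcal Y_{j-1}|_j^2$. Summing over $j$ gives $y^2+b^2\le\delta$.

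The operator $K=K_d\cdots K_1$ is a Kronecker product of positive semidefinite contractions. Hence $0\preceq K\preceq I$ and $(I-K)^2\preceq I-K^2$. For every realization it follows that
$$\|\mathcal A-\mathcal T_d\|^2\le\|\mathcal A\|^2-\|\mathcal T_d\|^2=\sum_j|\mathcal T_{j-1}|_j^2=\sum_j|\mathcal A_{j-1}-\mathcal Y_{j-1}|_j^2 .$$
Two applications of Minkowski's inequality now give
$$(\mathbb E\|\mathcal A-\mathcal A_d\|^2)^{1/2}\le\sqrt{2\delta}+b+y\le2\sqrt{2\delta}.\qquad\square$$

### 4.3. Proof of Theorem 4.1

Put $P_i=F_i\Omega_i$ and $\mathcal A_j=\mathcal A\times_1P_1\cdots\times_jP_j$, so that $\hat{\mathcal A}=\mathcal A_d$. Let $\mathscr F_j$ be generated by the first $j$ steps.

At the start of step $j$ we have $\mathcal A_{j-1}=\mathcal B\times_1U_1\cdots\times_{j-1}U_{j-1}$. Its mode-$j$ unfolding is $B_{(j)}\Psi^T$, where $\Psi$ has orthonormal columns. Replacing $M=B_{(j)}$ by $B_{(j)}\Psi^T$ merely multiplies $X,R,Z$ by $\Psi^T$. It also preserves the law of $Y_j$, whose columns are independent $N(0,MM^T)$ vectors. We may therefore take $M$ and $\hat M$ to be the mode-$j$ unfoldings of $\mathcal A_{j-1}$ and $\mathcal A_j$. This is the only use of step 3′.

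The hypotheses of Lemma 4.5 now hold. Indeed, conditionally on $\mathscr F_{j-1}$, we have $\mathbb E\hat M=(I-D)M$ and $\langle M,DM\rangle=\gamma\le\mathbb E\|M-\hat M\|^2$. It remains to bound $\sum_j\delta_j$.

Let $E_i$ be the orthogonal projector onto the span of the mode-$i$ fibers of $\mathcal A_{\rm opt}$, and define
$$\psi_j=\mathbb E\|\mathcal A_j-\mathcal A_j\times_{j+1}E_{j+1}\cdots\times_dE_d\|^2 .$$
Then $\psi_0\le\|\mathcal A-\mathcal A_{\rm opt}\|^2$. In the mode-$j$ unfolding, the projectors $E_{j+1},\dots,E_d$ act as right multiplication by an orthogonal projector $E_{>j}$. Thus
$$\psi_{j-1}=\mathbb E\|M-E_jME_{>j}\|^2,\qquad \psi_j=\mathbb E\|\hat M(I-E_{>j})\|^2 .$$

Let $V$ be the orthogonal projector onto the row space of $E_jME_{>j}$. It is $\mathscr F_{j-1}$-measurable, has rank at most $r_j$, and satisfies $V\preceq E_{>j}$. Consequently
$$\|MV_\perp\|\le\|M-E_jME_{>j}\|,\qquad \|\hat M(I-E_{>j})\|\le\|\hat MV_\perp\| .$$
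Apply Proposition 4.4 conditionally and take expectations. We obtain a number $t_j\in[0,\psi_{j-1}]$ such that $\delta_j\le\mu_jt_j$ and $\psi_j\le\psi_{j-1}+(\theta_j-1)t_j$. Hence
$$\delta_j+\kappa_{j+1}\psi_j\le\kappa_{j+1}(\psi_{j-1}-t_j)+(\mu_j+\theta_j\kappa_{j+1})t_j\le\kappa_j\psi_{j-1}.$$
Summing over $j$ gives $\sum_j\delta_j\le\kappa_1\psi_0$, and Lemma 4.5 yields (4.1). The last claim follows from $\kappa_j\le\mu(1+\dots+\theta^{d-j})$, which holds by downward induction on $j$. $\square$

### 4.4. Solving LS by sampling fibers

A Gaussian $S_i$ acts on the long side of the unfolding, which RTSMS is designed to avoid. The proof, however, needs little from the LS solver. Call a solver *$\alpha$-accurate* if
$$\mathbb E[Z\mid\Omega]=0\qquad\text{and}\qquad\mathbb E[\|Z\|^2\mid\Omega]\le\alpha\|R\|^2 .$$

**Corollary 4.6.** *Theorem 4.1 holds with any $\alpha_i$-accurate solvers in step 2, provided that we set $\mu_i=(1+\rho_i)(1+\alpha_i)$ and $\theta_i=\mu_i-1$.*

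*Proof.* Replace (4.3) by $\mathbb E\|ZV_\perp\|^2\le\alpha\gamma\le\alpha(1+\rho)t$. Every other step uses only $\alpha$-accuracy. $\square$

Unbiased sampling solvers are due to Dereziński, Warmuth and Hsu [6, 7]. Here is a simple one with explicit constants, in the spirit of the leverage score sampling and iterative refinement of [11].

Write $X=LQ^T$ as in Lemma 4.2, where $Q$ has $q\le k$ columns. Draw a set $\mathcal I$ of $q$ indices with probability $\det(Q_{\mathcal I,:})^2$, and put $N_0=M_{:,\mathcal I}Q_{\mathcal I,:}^{-T}$. The volume sampling theorem of [6], applied to each row of $M$, states that $\mathbb E\|M-N_0Q^T\|^2\le(q+1)\|R\|^2$.

For $l=1,\dots,p$, draw $s>k$ independent indices $c$ with probabilities $\pi_c=\|Q_{c,:}\|^2/q$, and set
$$N_l=N_{l-1}+\frac1s\sum_{c\text{ drawn}}\pi_c^{-1}\,(M-N_{l-1}Q^T)_{:,c}\,Q_{c,:}.$$
Return $F=N_pL^\dagger$, so that $Z=(N_p-MQ)Q^T$.

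Given $N_{l-1}$, the matrix $N_l$ has mean $MQ$ and total variance at most
$$\frac qs\|M-N_{l-1}Q^T\|^2=\frac qs\big(\|R\|^2+\|N_{l-1}-MQ\|^2\big).$$
By induction, the solver is $\alpha$-accurate with $\alpha=k/(s-k)+k(k/s)^p$.

Take $k=3r+1$, $s=12k$ and $p=1+\lceil\log_{12}k\rceil$. Then $\alpha<1/5$, and Corollary 4.6 gives
$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|^2\le72\,\|\mathcal A-\mathcal A_{\rm opt}\|^2\qquad\text{for every }d.$$
Apart from its single-mode sketch, each step reads only $O(k\log k)$ fibers.

## 5. Worst-case examples

In this section the LS sketches are Gaussian and all modes use the same $r,k,s$. Both examples have the form
$$\mathcal A=\sum_{a=1}^hx_a\,e_a\circ\cdots\circ e_a+\mathcal N,\qquad \mathcal N=\sqrt{\frac{\nu}{m^{d-1}}}\sum_{b\in\{1,\dots,m\}^{d-1}}e_{h+b_1}\circ\cdots\circ e_{h+b_{d-1}}\circ e_{h+\iota(b)}. \tag{5.1}$$
Here $\circ$ is the outer product, and $\iota$ numbers the multi-indices from $1$ to $m^{d-1}$. Note that $\|\mathcal N\|^2=\nu$. We split $\Omega_i=[\Omega_i'\ \ \Omega_i'']$ after column $h$. Primes on $M,Y,F,G$ denote the corresponding split after row $h$.

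Let $j<d$, and let $K_1,\dots,K_{j-1}$ be any matrices with $k$ columns. Consider the mode-$j$ unfolding of $\mathcal A\times_1K_1\Omega_1\cdots\times_{j-1}K_{j-1}\Omega_{j-1}$. Its rows are orthogonal, because they involve disjoint sets of values of the last index. Their squared norms are
$$x_a^2\prod_{i<j}\|K_i\Omega_ie_a\|^2\quad(\text{row }a\le h),\qquad \nu m^{-j}\prod_{i<j}\|K_i\Omega_i''\|^2\quad(\text{each other row}). \tag{5.2}$$

### 5.1. Sharpness of Theorem 4.1

As in the matrix lower bounds of [9, 17], we send the leading singular values to infinity.

**Theorem 5.1.** *For Algorithm 2 and every $d\ge2$,*
$$\sup_{\mathcal A}\frac{\mathbb E\|\mathcal A-\hat{\mathcal A}\|^2}{\|\mathcal A-\mathcal A_{\rm opt}\|^2}\ge\frac{rk}{s^2}\sum_{j=0}^{d-1}\theta^j,$$
*where the supremum is over order-$d$ tensors of all sizes with $\mathcal A\ne\mathcal A_{\rm opt}$.*

*Proof.* In (5.1) take $h=r$, $x_a=\sigma$, $\nu=1$ and $m>s$. Then $0<\|\mathcal A-\mathcal A_{\rm opt}\|\le1$. We let $\sigma\to\infty$ through the integers, and afterwards let $m\to\infty$.

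*Limits of the factors.* Put $w_i=\|F_i\Omega_i''\|^2/m$ and $\tau_j^2=m^{-1}\prod_{i<j}w_i$. By (5.2), for $j<d$ we may realize $Y_j$ as
$$Y_j=\tau_j\begin{bmatrix}\Sigma_jG_j'\\G_j''\end{bmatrix},\qquad \Sigma_j=\frac\sigma{\tau_j}\operatorname{diag}\Big(\prod_{i<j}\|P_ie_a\|\Big)_{a\le r}.$$
The $G_j$ are independent $(r+m)\times s$ Gaussian matrices that do not depend on $\sigma$.

We claim that $F_j$ converges almost surely to a function $\bar F_j$ of $(G_j,\Omega_j)$, and that $P_je_a\to e_a$ for $a\le r$. Suppose this holds for all $i<j$. Since $\Omega_i\bar F_i=I$, the limits $\bar w_i$ and $\bar\tau_j$ are positive, and $\sigma\Sigma_j^{-1}\to\bar\tau_jI$.

Drop the index $j$. Let the columns of $O\in\mathbb R^{k\times(k-r)}$ be an orthonormal basis of $\operatorname{range}(\Omega')^\perp$, chosen as a function of $\Omega'$. Define
$$L=\begin{bmatrix}\Sigma^{-1}\Omega'^\dagger\\O^T\end{bmatrix},\qquad \Gamma=\begin{bmatrix}G'\\O^T\Omega''G''\end{bmatrix},\qquad G''\Gamma^\dagger=[X'\ \ X''],$$
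where $X'$ has $r$ columns. The matrix $L$ is invertible, $\Gamma$ has full row rank, and $L\Omega Y/\tau\to\Gamma$. Since $F''=G''(L\Omega Y/\tau)^\dagger L$, we obtain
$$F''\to X''O^T,\qquad \sigma F''\Omega'\to\bar\tau X'. \tag{5.3}$$
The relation $\Omega F=I$ gives $F'=\Omega'^\dagger(I-\Omega''F'')$. Hence
$$\bar F=\begin{bmatrix}\Omega'^\dagger(I-\Omega''X''O^T)\\X''O^T\end{bmatrix},\qquad \bar F\Omega'=\begin{bmatrix}I\\0\end{bmatrix},$$
which proves the claim.

*Moments of the limits.* From $\Gamma\Gamma^\dagger=I$ we see that $X'$ is $G''$ times a right inverse of $G'$. By (G2) and (G3),
$$\mathbb E\|X'\|^2\ge(\sqrt m-\sqrt s)^2\,\frac r{s-r-1}. \tag{5.4}$$

The same relation shows that $O^T\Omega''X''=I$ and that the columns of $X''$ lie in $G''(\ker G')$. Let $Q$ be an orthonormal basis of this $(s-r)$-dimensional space, chosen as a function of $G$. Then $\|X''\|\ge\|(O^T\Omega''Q)^\dagger\|$, and (G2) gives
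$$\mathbb E[\|X''\|^2\mid G,\Omega']\ge\frac{k-r}{s-k-1}.$$
Because $\Omega'^\dagger O=0$, we have
$$\|\bar F\|^2=\|\Omega'^\dagger\|^2+\|\Omega'^\dagger\Omega''X''\|^2+\|X''\|^2 .$$
For the same reason, $\Omega'^\dagger\Omega''$ is independent of $X''$ given $G$ and $\Omega'$. By (G1) and (G2),
$$\mathbb E\|\bar F\|^2\ge\rho+(1+\rho)\frac{k-r}{s-k-1}=\theta,$$
where we used $(1+\rho)(k-r)=k+\rho$.

The matrix $\bar F$ depends on $\Omega''$ only through $\Omega''G''$. Restricting $\Omega''$ to the $(m-s)$-dimensional orthogonal complement of $\operatorname{range}(G'')$ and using (G1), we get
$$\mathbb E\bar w\ge(1-s/m)\,\theta=:\tilde\theta. \tag{5.5}$$

*The error after $d-1$ steps.* We examine disjoint sets of entries of $\mathcal A-\mathcal A_{d-1}$.

The entries whose last index exceeds $r$ form $\mathcal N-\tilde{\mathcal N}$, where $\tilde{\mathcal N}=\mathcal N\times_1P_1\cdots\times_{d-1}P_{d-1}$ and $\|\tilde{\mathcal N}\|^2=\prod_{i<d}w_i$. The unfolding $N_{(1)}$ has spectral norm $m^{-1/2}$, and $\tilde N_{(1)}$ has rank at most $k$. Thus $\langle\mathcal N,\tilde{\mathcal N}\rangle\le\sqrt{k/m}\,\|\tilde{\mathcal N}\|$, which implies
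$$\|\mathcal N-\tilde{\mathcal N}\|^2\ge(1-k/m)\prod_{i<d}w_i .$$

Next fix $j<d$. Consider the entries whose $j$th index is $r+b$, with $1\le b\le m$, and whose other indices all equal the same $a\le r$. There $\mathcal A$ vanishes, while $\mathcal A_{d-1}$ equals
$$\sigma(F_j''\Omega_j')_{ba}\prod_{i<d,\ i\ne j}(P_i)_{aa}.$$
By (5.3), the sum of the squares of these entries tends to $\bar\tau_j^2\|X_j'\|^2$.

The pairs $(\bar w_j,X_j')$ for different $j$ are independent. Fatou's lemma, (5.4) and (5.5) therefore give
$$\liminf_{\sigma\to\infty}\mathbb E\|\mathcal A-\mathcal A_{d-1}\|^2\ge\Big(1-\frac km\Big)\tilde\theta^{\,d-1}+\Big(1-\sqrt{\frac sm}\Big)^2\frac r{s-r-1}\sum_{j=0}^{d-2}\tilde\theta^{\,j}.$$
As $m\to\infty$, the right side tends to a limit of at least $\frac rs\sum_{j=0}^{d-1}\theta^j$.

*The last step.* Let $B$ be the mode-$d$ unfolding of $\mathcal A-\mathcal A_{d-1}$. The final error is $B+R-Z$. By Lemma 4.2, its mean square given $\mathscr F_{d-1}$ and $\Omega_d$ is
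$$\|B+R\|^2+\alpha\|R\|^2\ge\frac\alpha{1+\alpha}\|B\|^2=\frac k{s-1}\|B\|^2 .$$
Combining the last two estimates proves the theorem. $\square$

This completes the proof of (1.2). Its two sides differ by the factor $8\mu s^2/(rk)$, which is independent of $d$ and stays bounded when $r,k,s$ grow in proportion.

The condition $\theta<1$ can be met by increasing $s$ exactly when $k>2r+1$. The default $k\approx1.5r$ of [11] has $\theta>2$. With that choice, the worst case is exponential in $d$ even after orthonormalization.

### 5.2. Failure without orthonormalization

If an unfolding is very close to rank $k$, then $F_i$ is close to the inverse of a square Gaussian matrix. It then amplifies a diffuse perturbation by about $\sqrt k$. Algorithm 1 does not see this amplification in its later steps, and so repeats it in every mode.

**Theorem 5.2.** *For each $d\ge3$ there are $c(d)>0$ and $k_0(d)$ with the following property. If $k\ge k_0(d)$, $1\le r\le k-2$ and $2k\le s\le k^2/4$, then there is an order-$d$ tensor $\mathcal A\neq\mathcal A_{\rm opt}$ for which Algorithm 1 satisfies*
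$$\mathbb P\Big\{\|\mathcal A-\hat{\mathcal A}\|\ge c(d)\,k^{(d-2)/2}\,\|\mathcal A-\mathcal A_{\rm opt}\|\Big\}\ge\frac1{48}.$$

*Proof.* In (5.1) take $h=k$, $m=4k$ and $\nu=\varepsilon^2/k$, where $\varepsilon\in(0,1]$ is chosen below. Let $x_a\ge1$ be arbitrary for $a\le r$, and let $x_a=1$ otherwise. Then $0<\|\mathcal A-\mathcal A_{\rm opt}\|^2\le k$.

Write $M_j$ for the unfolding used in step $j$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

*The unfoldings.* We first show that, with probability tending to one as $k\to\infty$,
$$\sigma_{\min}(Y_j')^2\ge c\,s\,k^{j-1},\qquad \|M_j''\|^2\le C\nu k^{j-1}\quad(j\le d),\qquad \sigma_{\min}(M_d'')^2\ge c\nu. \tag{5.6}$$
By chi-squared concentration and (G3), with probability tending to one we have
$$\|\Omega_ie_a\|^2\ge k/2,\qquad \|\Omega_i''\|^2\le2km,\qquad \sigma_{\min}(\Omega_i'')^2\ge m/16$$
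for all $i<d$ and $a\le k$. Up to the order of its rows, $M_d''$ is the tall matrix $(\nu/m^{d-1})^{1/2}(\Omega_{d-1}''\otimes\cdots\otimes\Omega_1'')^T$. Together with (5.2), this gives the last two bounds in (5.6). For $j<d$, (5.2) also gives $\sigma_{\min}(M_j')^2\ge ck^{j-1}$.

The rows of $M_d'$ have squared norms at least $(k/2)^{d-1}$. After normalization their Gram matrix is $I+\Theta$, where $\Theta_{aa}=0$ and $\Theta_{ab}=\prod_{i<d}\langle u_{ia},u_{ib}\rangle$ for $a\neq b$. Here the $u_{ia}$ are independent uniform unit vectors in $\mathbb R^k$.

Expand $\operatorname{tr}\Theta^4$ as a sum over closed walks. A walk with four, three or two distinct vertices has expectation $k^{-3}$, $k^{-2}$ or at most $3k^{-2}$ in each mode, respectively. Since $d-1\ge2$,
$$\mathbb E\operatorname{tr}\Theta^4\le k^4k^{-6}+2k^3k^{-4}+9k^2k^{-4}\to0 .$$
Hence $\sigma_{\min}(M_d')^2\ge ck^{d-1}$ with probability tending to one. As $Y_j'=M_j'S_j^T$ and $s\ge2k$, (G3) now gives the first bound in (5.6).

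*The factors.* With probability at least $0.9$,
$$ck\le\|\Omega_j'^{-1}\|^2\le Ck\qquad(j\le d). \tag{5.7}$$
For the lower bound, the squared column norms of $\Omega_j'^{-1}$ are $1/\xi_a$, where each $\xi_a$ has law $\chi_1^2$. Thus $\|\Omega_j'^{-1}\|^2\ge k^2/\sum_a\xi_a$, and Markov's inequality applies. For the upper bound, let $g$ be an independent standard Gaussian vector. Then $\|\Omega_j'^{-1}g\|^2$ has the law of a ratio $\chi_k^2/\chi_1^2$ of independent variables. By (G4),
$$\mathbb P\{\|\Omega_j'^{-1}\|^2>Ck\}\le12\,\mathbb P\{\chi_k^2/\chi_1^2>Ck/2\},$$
which tends to zero as $C\to\infty$, uniformly in $k$.

Put $\Delta_j=\Omega_j'^{-1}\Omega_j''M_j''S_j^T$. By (G1) and Markov's inequality, with probability at least $0.9$,
$$\|\Delta_j\|^2\le10\,d\,s\,\|\Omega_j'^{-1}\|^2\|M_j''\|^2\qquad(j\le d). \tag{5.8}$$

For large $k$, the bounds (5.6)–(5.8) hold together with probability at least $3/4$. They imply $\|\Delta_j\|\le C\varepsilon\,\sigma_{\min}(Y_j')$. Fix $\varepsilon=\varepsilon(d)$ so that $C\varepsilon\le1/3$. Then $Y_j'+\Delta_j$ has full row rank, and $\|\Delta_j(Y_j'+\Delta_j)^\dagger\|_2\le1/2$. Since $\Omega_jY_j=\Omega_j'(Y_j'+\Delta_j)$,
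$$F_j'=\big(I-\Delta_j(Y_j'+\Delta_j)^\dagger\big)\Omega_j'^{-1},\qquad\text{and hence}\qquad\|F_j\|\ge c\sqrt k. \tag{5.9}$$

*The output.* The mode-$d$ unfolding of $\hat{\mathcal A}$ is $F_d\Omega_dM_d\Phi$, where $\Phi=(F_{d-1}\otimes\cdots\otimes F_1)^T$. Let $\Pi_Y$ and $\Pi_S$ be the orthogonal projectors onto the ranges of $Y_d$ and $S_d^T$.

The range of $S_d^T$ is a uniformly random $s$-dimensional subspace of $\mathbb R^{k^{d-1}}$, independent of $\Phi$, and $s\le k^{d-1}/4$. By Markov's inequality, $\|(I-\Pi_S)\Phi\|^2\ge\|\Phi\|^2/2$ with probability at least $1/2$. Also,
$$\|(I-\Pi_Y)M_d\Phi\|=\min_K\|M_d(\Phi-S_d^TK)\|\ge\sigma_{\min}(M_d'')\,\|(I-\Pi_S)\Phi\| .$$
Combining these facts with (5.6) and (5.9), we find that with probability at least $1/4$,
$$v:=\|F_d\|\,\|(I-\Pi_Y)M_d\Phi\|\ge c\sqrt\nu\prod_{j=1}^d\|F_j\|\ge c\,k^{(d-1)/2}.$$

Finally, condition on all the $S_j$, on $\Omega_1,\dots,\Omega_{d-1}$, and on $\Omega_d\Pi_Y$. This determines $F_d$ and $v$. The error is then a fixed matrix minus $F_d\Omega_d(I-\Pi_Y)M_d\Phi$. By (G1), the latter is a centered Gaussian matrix with mean squared norm $v^2$. By (G4), the error is at least $v/\sqrt2$ with conditional probability at least $1/12$. Since $\|\mathcal A-\mathcal A_{\rm opt}\|\le\sqrt k$, the theorem follows. $\square$

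Take $k=\operatorname{round}(1.5r)$ and $s=12k$, with $\ell_i=2$ or $\ell_i=r$. The constant in (3.1) then stays bounded as $r\to\infty$, so (3.1) fails for every $d\ge3$. More generally, no bound for Algorithm 1 can have a constant that stays bounded when $r,k,s$ grow in proportion. The entries $x_1,\dots,x_r$ may be arbitrarily large, so a gap at the target rank does not help.

Theorem 5.2 concerns the Gaussian model of [11, Thm. 4.1], and says nothing directly about the regularized implementation tested there. We do not know whether the exponent $(d-2)/2$ is the worst possible for Algorithm 1.
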